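# Coalitions and Convergence Rates in Resource Selection with Two Types of Homophilic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Schelling Resource Selection Game, $n$ red and blue agents choose among accessible resources, and each wants at least a $\tau$-fraction of her resource's users to have her color. Unilateral improving moves are known to reach an equilibrium within $O(n^3)$ steps for every $\tau$. We strengthen this result, for two colors, in terms of both stability and speed.

For $\tau\le\frac12$, we show that strong equilibria exist and can be computed in near-linear time, even for weighted agents. For every fixed $\tau>\frac12$, they may fail to exist and deciding existence is NP-hard, but $\frac32$-approximate strong equilibria always exist.

For unweighted impact-blind agents, we determine the worst-case number of improving moves: it is $\Theta(n^{3/2})$ for fixed $0<\tau<1$ and $\Theta(n^{3/2}\log n)$ for $\tau=1$. For unweighted impact-aware agents, it is $O(n^2)$ if and only if $\tau\le\frac12$.

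## 1 Introduction

People who choose a school, a club or a meeting place often care more about the composition of its users than about their number. Gadea Harder, Krogmann, Lenzner, and Skopalik (2023) modeled this by combining resource selection with the threshold preferences of Schelling (1971). Their work and that of Alimi et al. (2026) show that the resulting game always has states that no single agent wants to leave.

Two questions remain before such states can serve as predictions. First, homophilic agents have a good reason to move together: a school that is unattractive for one family may be attractive for ten. So we would like states that also resist groups. Second, the agents should reach a stable state quickly, and the known bound is cubic in their number.

In this paper, we address both questions. For coalitions and for fully informed single agents, the answer changes exactly when the agents start to demand a strict majority.

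### 1.1 Model and Notation

A *Schelling Resource Selection Game* consists of a bipartite graph $G=(Q\cup A,E)$, with $k$ resources $Q$, $n$ agents $A$ and $m$ edges, and a threshold $\tau\in(0,1]$. Every agent is red or blue. We write $X(a)\neq\emptyset$ for the neighbors of agent $a$ and $Y(q)$ for those of resource $q$.

A *strategy profile* $\mathbf s$ assigns to each agent $a$ a resource in $X(a)$. Let $r_q$ and $b_q$ be the numbers of red and blue users of $q$, and call $r_q/b_q$ the *ratio* of $q$. The *fraction* $\rho(a,\mathbf s)$ of an agent $a$ on $q$ is $r_q/(r_q+b_q)$ if she is red and $b_q/(r_q+b_q)$ if she is blue. Her *utility* is
$$u(a,\mathbf s)=\min\{\rho(a,\mathbf s),\tau\}.$$
In a *weighted* instance, each agent has a weight $w(a)>0$, and $r_q,b_q$ denote total weights. Instances are unweighted unless stated otherwise.

A strategy change of a single agent $a$ is an *impact-aware improving move* if it increases her utility. It is an *impact-blind improving move* if $\rho(a,\mathbf s)<\tau$ and, before the move, the target is empty or her color has a fraction above $\rho(a,\mathbf s)$ there. Profiles without such moves are *impact-aware equilibria (IAE)* and *impact-blind equilibria (IBE)*, respectively. Impact-blind improving moves are also impact-aware improving moves.

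In a *coalition move* from $\mathbf s$ to $\mathbf s'$, exactly the agents of a nonempty set $C$ change their resources. They may have different colors and different targets. The move is *$\beta$-improving* if $u(a,\mathbf s')>\beta\,u(a,\mathbf s)$ for all $a\in C$. A profile without such a move is a *$\beta$-approximate strong equilibrium*. For $\beta=1$, we speak of *improving* coalition moves and of a *strong equilibrium (SE)* (Aumann 1959). Every SE is an IAE.

### 1.2 Related Work

The game is related to Congestion Games (Rosenthal 1973), Schelling Games (Chauhan, Lenzner, and Molitor 2018) and Hedonic Diversity Games (Bredereck, Elkind, and Igarashi 2019). Zeiler (2025) studies a single-peaked variant. Strong equilibria of congestion games in which agents benefit from sharing were investigated by Rozenfeld and Tennenholtz (2006). Harks, Klimm, and Möhring (2013) develop lexicographic potentials for coalition moves.

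Closest to our work are two papers. Gadea Harder et al. (2023) prove that impact-blind dynamics end after $O(n^5)$ moves, and they compute an IBE in time $O((m+k)\log k)$. They also show that impact-aware dynamics are finite for $\tau\le\frac12$, and they compute a 2-approximate IAE for every $\tau$ in time $O(n^5m)$. Alimi et al. (2026) use a log-multinomial potential to prove finiteness for every $\tau$ and any number of colors. For two colors, they obtain $O(n^3)$ moves, which covers both dynamics, and an IAE in time $O(n^4k)$. All these results concern unilateral moves of unweighted agents.

We borrow several ideas. The sum of majority sizes and its combination with a sorted utility vector come from Gadea Harder et al. (2023). The quantities in Section 3.1 are the standard descriptions of relative majorization (see Renes 2016). The exponent $3/2$ also occurs for longest chains of integer partitions under majorization (Greene and Kleitman 1986), which is essentially the case where only red agents move and all resources have equally many blue users. Replacing utilities by their ranks, as in Theorem 5, follows Ieong et al. (2005).

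### 1.3 Our Contribution

All our results are for two colors. First, we extend the finite improvement theorem for $\tau\le\frac12$ to arbitrary coalitions of weighted agents (Theorem 7). In this range, we compute an SE in time $O((m+k)\log k)$ (Theorem 8). The best previous bound was $O(n^4k)$ for the weaker IAE.

The range $\tau\le\frac12$ is best possible. For every fixed $\tau>\frac12$, weighted instances may have no IAE, unweighted instances may have no SE, and deciding whether an SE exists is NP-hard (Theorems 1 and 2). For these $\tau$, we compute a $2\tau$-approximate SE in near-linear time (Theorem 9). We also prove that a $\frac32$-approximate SE exists, without an efficient algorithm (Theorem 10).

Second, we bound the worst-case number of unilateral improving moves of unweighted agents. The best previous upper bound was $O(n^3)$ in every row.

| Dynamics | Threshold | Number of moves | Theorem |
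|---|---|---|---|
| impact-blind | fixed $\tau<1$ | $\Theta(n^{3/2})$ | 3, 4 |
| impact-blind | $\tau=1$ | $\Theta(n^{3/2}\log n)$ | 3, 4 |
| impact-aware | $\tau\le\frac12$ | $O(n^2)$ | 5 |
| impact-aware | fixed $\tau>\frac12$ | $\Omega(n^{7/3-\varepsilon})$ for all $\varepsilon>0$ | 6 |

In the last row, we do not improve the cubic upper bound.

## 2 Complexity

We start with the limits of stability. Above $\tau=\frac12$, either weights or coalitions can destroy all equilibria.

**Theorem 1.** *For every $\tau>\frac12$, there is a weighted instance without an IAE and an unweighted instance without an SE, each with five resources.*

*Proof.* Indices are taken modulo 5. We use red agents $a_1,a_2,a_3$ of weights $2,1,1$ and blue agents $a_4,a_5$ of weights $2,1$. Agent $a_i$ has access to $q_i$ and $q_{i+1}$. In addition, each resource has one red and one blue agent with no other option. Their weights are given in the table, where $N$ is a large integer.

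We write $(d,e)$ for a ratio of the form $1+d/N+e/N^2+O(N^{-3})$. The last three columns give the ratio of $q_i$, depending on which of $a_{i-1}$ and $a_i$ use it. They follow from $\frac{d+c/N}{N+g}=\frac dN+\frac{c-dg}{N^2}+O(N^{-3})$.

| | fixed red | fixed blue | only $a_{i-1}$ | both | only $a_i$ |
|---|---|---|---|---|---|
| $q_1$ | $N+0.5+1.1/N$ | $N+0.5$ | $(-1,2.6)$ | $(1,-0.4)$ | $(2,0.1)$ |
| $q_2$ | $N-1$ | $N$ | $(1,0)$ | $(2,0)$ | $(0,0)$ |
| $q_3$ | $N/2-0.95+0.05/N$ | $N/2+0.05$ | $(0,0.1)$ | $(2,-0.1)$ | $(0,0.1)$ |
| $q_4$ | $N+1.2+0.2/N$ | $N+0.2$ | $(2,-0.2)$ | $(0,0.2)$ | $(-1,2.4)$ |
| $q_5$ | $N+1.4+0.1/N$ | $N-0.6$ | $(0,0.1)$ | $(-1,2.5)$ | $(1,-0.3)$ |

For large $N$, all fractions are below $\tau$, and distinct pairs compare lexicographically. The two ratios that $a_i$ can have on $q_i$ are the last two pairs of row $i$. The two that she can have on $q_{i+1}$ are the first two pairs of row $i+1$. For every $i$, the latter two lie strictly between the former two.

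Hence, in an IAE, $a_i$ uses $q_i$ if and only if it offers the better of her two ratios there. This is the case when $a_{i-1}$ has her color and uses $q_i$, or has the other color and does not use $q_i$. Let $z_i=0$ if $a_i$ uses $q_i$, and $z_i=1$ otherwise. Then $z_i=1-z_{i-1}$ for $i=2,3,5$ and $z_i=z_{i-1}$ for $i=1,4$. Going around the cycle gives a contradiction.

Now multiply all weights by $20N$, which makes them integers, and replace each agent of weight $w$ by $w$ unweighted copies. All fractions in all profiles are still below $\tau$. In an SE, the copies of an agent use the same resource. Otherwise, a copy with the weakly smaller fraction would gain by joining the others, since both colors are present everywhere. So an SE would describe a profile of the weighted instance. In that profile some $a_i$ can improve, and her copies can make this move together. ∎

Any such instance can serve as a clause gadget.

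**Theorem 2.** *For every fixed $\tau>\frac12$, it is NP-hard to decide whether an unweighted instance has an SE.*

*Proof.* Fix an instance $\Gamma$ without an SE that has as few blue agents as possible. It contains both colors, so it has $h\ge2$ agents, including a blue agent $a$. By minimality, $\Gamma-a$ has an SE.

Take a 3SAT formula with $c$ clauses. For each variable, we create two literal resources and $2ch$ red agents with access to exactly these two. For each clause, we create a copy of $\Gamma$. Its copy of $a$, the *clause agent*, can also access the literals of the clause.

Given a satisfying assignment, put the variable agents on the false literals and each clause agent on a true literal. These agents have utility $\tau$ and join no improving coalition. Choosing an SE in each of the disjoint copies of $\Gamma-a$ thus yields an SE.

Conversely, consider an SE. For each variable, declare one literal with at least $ch$ red users to be false. A clause agent on a false literal would have utility at most $c/(c+ch)<1/h$, whereas her copy of $\Gamma$ guarantees at least $1/h$. She is not in that copy either, as it would then contain an improving coalition. So every clause agent uses a true literal. ∎

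## 3 Equilibrium Existence and Computation

In this section, we bound the length of both unilateral dynamics and then turn to coalitions. Our lower bound instances have geometrically growing sizes. Other values of $n$ are obtained by adding agents on a separate resource.

### 3.1 Impact-Blind Equilibria

We use two dual families of potentials. For $\theta,\mu\ge0$, let
$$P_\theta(\mathbf s)=\sum_{q\in Q}\max\{r_q-\theta b_q,0\},\qquad L_\mu(\mathbf s)=\inf_{\theta\ge0}\big(P_\theta(\mathbf s)+\mu\theta\big).$$
Both take values in $[0,n]$. The first family will detect departures from small resources, and the second departures from large ones.

In the next two lemmas, an impact-blind improving move from $q$ to $q'$ changes $\mathbf s$ to $\mathbf s'$. The counts of $q$ and $q'$ in $\mathbf s$ are $(r,b)$ and $(r',b')$. Note that $r,b\ge1$.

**Lemma 1.** *The move decreases no $P_\theta$ and no $L_\mu$.*

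*Proof.* It suffices to consider $P_\theta$.

**Case 1 (the agent is red):** We have $r'b\ge rb'$. Only the term of $q$ can decrease, by at most 1, and only if $r>\theta b$. Then $r'\ge\theta b'$, so the term of $q'$ increases by 1.

**Case 2 (the agent is blue):** We have $rb'\ge r'b$. Only the term of $q'$ can decrease, by at most $\theta$, and only if $r'>\theta b'$. Then $rr'>\theta rb'\ge\theta r'b$. So $r>\theta b$, and the term of $q$ increases by $\theta$. ∎

**Lemma 2.** *Let the agent be red and let $x=r/b$. There is a $\mu_0\ge0$ with $\mu_0+b\le n/(1+x)$ such that, for all $\lambda\in[0,1]$, both $P_{x-\lambda/b}$ and $L_{\mu_0+\lambda b}$ increase by at least $1-\lambda$.*

*Proof.* For $\theta=x-\lambda/b$, the term of $q$ drops from $\lambda$ to 0, and the term of $q'$ increases by 1.

Let $U$ be the set of resources $p\ne q$ with $r_p\ge xb_p$ in $\mathbf s$. It contains $q'$. Let $\nu$ and $\mu_0$ be the numbers of red and blue agents on $U$ in $\mathbf s$. Counting the agents on $U\cup\{q\}$ gives $(1+x)(\mu_0+b)\le n$.

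For $\mu=\mu_0+\lambda b$, we have $L_\mu(\mathbf s)\le P_x(\mathbf s)+\mu x=\nu+\lambda r$. After the move, every $\theta\ge0$ satisfies
$$P_\theta(\mathbf s')+\mu\theta\ \ge\ (\nu+1-\theta\mu_0)+\lambda(r-1-\theta b)+\mu\theta\ =\ \nu+\lambda r+1-\lambda .$$
Taking the infimum proves the claim. ∎

Integrating over both families gives the upper bound.

**Theorem 3.** *Let $\Lambda=\min\{n,1/(1-\tau)\}$, with $\Lambda=n$ for $\tau=1$. Every sequence of impact-blind improving moves has length at most $6\,n^{3/2}\ln(1+\Lambda)$.*

*Proof.* Define
$$F(\mathbf s)=\int_0^{\Lambda}\frac{P_\theta(\mathbf s)}{1+\theta}\,d\theta+\int_0^n\frac{L_\mu(\mathbf s)}{\mu+n/\Lambda}\,d\mu .$$
Then $0\le F\le2n\ln(1+\Lambda)$, and $F$ never decreases by Lemma 1.

Consider a red move. The agent's fraction is below $\tau$, so $1+x=(r+b)/b\le\Lambda$. On the two intervals from Lemma 2, the denominators in $F$ are therefore at most $1+x$ and $2n/(1+x)$, respectively. Hence $F$ increases by at least
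$$\frac1{2b}\cdot\frac1{1+x}+\frac b2\cdot\frac{1+x}{2n}=\frac1{2(r+b)}+\frac{r+b}{4n}\ge\frac1{\sqrt{2n}} .$$
So there are at most $2\sqrt2\,n^{3/2}\ln(1+\Lambda)$ red moves. Exchanging the colors gives the same bound for blue moves. ∎

The bound is tight, including the logarithm at $\tau=1$.

**Theorem 4.** *There are instances with sequences of $\Omega(n^{3/2}\log n)$ impact-blind improving moves for $\tau=1$, and of $\Omega(n^{3/2})$ such moves for every fixed $\tau\in(0,1)$.*

*Proof.* Let $\tau=1$ and $t=4^J$ with $J\ge1$. We use blocks $0,\dots,J$ of $t$ resources each, and one initially empty resource $z$. All resources are accessible to everyone. Each resource of block $j$ has $4^{J-j}$ blue agents, who never move.

We proceed in stages $j=0,\dots,J$. At the start of stage $j$, the $i$-th resource of block $j$ has $t+2i$ red agents, for $1\le i\le t$. Each resource of a later block $j+h$ has $t/4^{h-1}$ red agents. For $j=0$, this defines the initial profile, and $n=\Theta(t^2)$.

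In stage $j$, we repeatedly take a red agent from the first resource of block $j$ that still has one. She visits all subsequent resources of the block in order. These moves are impact-blind improving, since $t+2i+1<t+2(i+1)$. She then moves to a later block or to $z$. This is also impact-blind improving: her ratio is at most $(3t+1)/4^{J-j}$, later blocks have ratios of at least $4t/4^{J-j}$, and $z$ has no blue users.

For $j<J$, the red counts that blocks $j+1,\dots,J$ need for the next stage are those that blocks $j,\dots,J-1$ had at the start of this one. So no later resource has a surplus, and block $j$ has enough red agents to cover all deficits. The remaining ones go to $z$. Each of the $J+1$ stages has at least $\sum_{i=1}^t t(t-i+1)\ge t^3/2$ moves.

For $\tau<1$, we use only $z$ and a single block, with $\lceil4t/\tau\rceil$ blue agents per resource. All red fractions in the block then stay below $\tau$, and we get $t^3/2$ moves with $O(t^2/\tau)$ agents. ∎

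### 3.2 Impact-Aware Equilibria

For $\tau\le\frac12$, only agents in a strict minority move. This yields a quadratic bound.

**Theorem 5.** *For $\tau\le\frac12$, every sequence of impact-aware improving moves has length at most $3n^2+n$.*

*Proof.* Let $M_q=\max\{r_q,b_q\}$. We give $q$ the *slots* $(q,i)$ for $1\le i\le M_q$. Slot $(q,i)$ has *value* $i/M_q$ and is *occupied* if $i\le\min\{r_q,b_q\}$. There are at most $n$ slots. Let $I\le n^2$ count the ordered pairs $(\sigma,\sigma')$ of slots, possibly equal, in which $\sigma$ is occupied and has at least the value of $\sigma'$.

Suppose that a red agent moves from $q$ to $q'$; the blue case is symmetric. Then $r_q<b_q$, so she vacates the slot of value $r_q/b_q$, and $M_q$ does not change.

**Case 1 ($r_{q'}<b_{q'}$):** No value changes, and she occupies a slot of strictly larger value. So $I$ increases by at least 1.

**Case 2 ($r_{q'}\ge b_{q'}$):** Here $M=M_{q'}$ increases by 1. Since $\sum_pM_p\le n$ never decreases, this case occurs at most $n$ times. Vacating the slot on $q$ destroys at most $n$ pairs. On $q'$, the same slots remain occupied, and the values drop from $i/M$ to $i/(M+1)$. This destroys a pair only if $\sigma=(q',i)$ and $\sigma'$ is a slot of another resource with value in $(\frac i{M+1},\frac iM]$. These intervals are disjoint, so at most $n$ further pairs are lost.

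In total, $I$ loses at most $2n^2$, so Case 1 occurs at most $3n^2$ times. ∎

For $\tau>\frac12$, the progress of one red agent can be used to set another one back. We first show this in an idealized game.

A *linear resource* $(c,\lambda)$ with $\lambda>0$ has *level* $c+\lambda(i-j)$ when it has $i$ red and $j$ blue users. A red agent improves if her level after the move is higher than before, and a blue agent improves if it is lower. A *post* of a red agent at $y$ is a linear resource that only she uses and on which she has level $y$. In all sequences below, $i,j\in\{0,1\}$.

**Lemma 3.** *Let $\ell>0$ and let $h\ge1$ be an integer. Let a red agent $f$ have posts at $y$ and $y'=y+\ell$, and let another red agent $g$ have posts at $z<z'$, both in the open interval $(y-h\ell/2,\ y'-h\ell/2)$. After adding finitely many linear resources and agents, there is a sequence of improving moves that takes $f$ from $y$ to $y'$, takes $g$ from $z'$ to $z$, and returns all added agents to their initial resources.*

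*Proof.* Let $h=1$. An increasing affine change of levels gives $y=0$, $y'=2$ and $z,z'\in(-1,1)$. After a further slight stretch around 1, we have $y<0$, $y'>2$ and $-1+\xi<z<z'<1-4\xi$ for some $0<\xi<\frac13$.

Add the resources $p_0=(0,2)$, $p_1=(-\xi,1-3\xi)$ and $p_2=(-1+\xi,1-\xi)$, and a blue agent $e$ on $p_0$. The following moves are improving.

| Agent | Move | Level before | Level after |
|---|---|---|---|
| $f$ | post $y\to p_0$ | $y$ | $0$ |
| $g$ | post $z'\to p_1$ | $z'$ | $1-4\xi$ |
| $e$ | $p_0\to p_1$ | $0$ | $-\xi$ |
| $f$ | $p_0\to$ post $y'$ | $2$ | $y'$ |
| $g$ | $p_1\to p_2$ | $-\xi$ | $0$ |
| $e$ | $p_1\to p_2$ | $-1+2\xi$ | $-1+\xi$ |
| $g$ | $p_2\to$ post $z$ | $-1+\xi$ | $z$ |
| $e$ | $p_2\to p_0$ | $-2+2\xi$ | $-2$ |

For $h>1$, add a red agent $f'$ with two posts inside $(y-\ell/2,\ y'-\ell/2)$, sufficiently close to its ends. She starts on the upper one. Apply the case $h=1$ to $f$ and $f'$, and then the case $h-1$ to $f'$ and $g$. ∎

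**Theorem 6.** *For all fixed $\tau>\frac12$ and $\varepsilon>0$, there are instances with sequences of $\Omega(n^{7/3-\varepsilon})$ impact-aware improving moves.*

*Proof.* Fix an integer $M\ge2$ with $\ln M/\ln(3M)\ge1-\varepsilon$, and let $\gamma=1/(3M)$. We will then fix a small $\eta>0$, then a small $\sigma>0$, and let an integer $D$ grow.

**Step 1 (the linear game):** Stage 0 has a red agent $f_0$ with posts at $1+j/M$ for $0\le j\le M$. Let a red agent $f_1$ have posts at $\gamma$ and $2\gamma$. For each $j<M$, add the construction of Lemma 3 with $f=f_0$, $g=f_1$, $y=1+j/M$, $\ell=1/M$ and $h=2(M+j)$. The lemma applies because $\gamma,2\gamma\in(0,1/M)$.

For $d<D$, stage $d$ is a copy of stage 0 with all levels multiplied by $\gamma^d$ and with $f_d,f_{d+1}$ in place of $f_0,f_1$. The two posts of $f_{d+1}$ are her lowest and highest posts in stage $d+1$. Stage $D$ consists of $f_D$ and her two posts. The agents $f_1,\dots,f_D$ start on their highest posts.

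An *ascent* of $f_d$ takes her from her lowest to her highest post. For $d<D$, each of her $M$ steps brings $f_{d+1}$ down by Lemma 3, and we follow it by an ascent of $f_{d+1}$. Thus, one ascent of $f_0$ contains $M^D$ ascents of $f_D$ and returns all agents other than $f_0$ to their initial resources.

**Step 2 (realization):** Take any $x_0\in[1+\eta,1+2\eta]$, and let the ratio $x_0+\sigma y$ represent level $y$. A resource of stage $d$ has the form $(\gamma^dc,\gamma^d\lambda)$, where $(c,\lambda)$ comes from a finite list that depends only on $M$. Put $x=x_0+\sigma\gamma^dc$ and $\alpha=\sigma\gamma^d\lambda$. For small $\sigma$, we have $x-1\in[\eta/2,3\eta]$ and $\alpha\le\eta^2$.

Increasing an integer $b$ by one advances $bx$ modulo 1 by $x-1$. So there are integers $b\in[1/\alpha,\ 1/\alpha+3/\eta]$ and $r$ with $|r-bx|\le3\eta$. We replace the linear resource by a resource with $r$ red and $b$ blue agents who never move. For $i,j\in\{0,1\}$,
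$$\frac{r+i}{b+j}=x+\frac{r-bx+i-jx}{b+j}=x+\alpha\big(i-j+O(\eta)\big).$$
So the levels of stage $d$ are reproduced up to an error of $O(\eta\gamma^d)$.

Each move of stage $d$ involves only resources of stages $d$ and $d+1$, and it improves the agent's level by $\Omega(\gamma^d)$. These constants depend only on $M$. For small $\eta$, every move therefore increases the agent's fraction. It also increases her utility, as all fractions are $\frac12+O(\eta)<\tau$. With $\delta=\sigma\gamma^D$, the stages contain $O(1/\delta)$ agents in total.

**Step 3 (counting):** Let $S=\lceil\delta^{-2/3}\rceil$. The fixed interval $(1+\frac32\eta,\ 1+2\eta)$ contains $\Omega(S^2)$ distinct rationals with denominator at most $S$, by the standard count of Farey fractions. By averaging, we can choose $x_0$ such that $[x_0+\frac54\delta,\ x_0+\frac74\delta]$ contains $\Omega(\delta S^2)$ of them.

Select $K=\Theta(\delta^{-1/3})$ of these rationals. For each selected $r/b$, add a resource with $r-1$ red and $b$ blue agents. This costs $O(KS)=O(1/\delta)$ agents. For small $\eta$, the selected ratios lie strictly between those of the two posts of $f_D$. So she can visit all $K$ new resources in each ascent.

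Finally, let $N=\lceil1/\delta\rceil$ red agents start on a resource with $2N$ blue agents. One after another, they move to the lowest post of $f_0$, perform her ascent, and leave to a resource without blue agents. Then $n=\Theta(1/\delta)=\Theta((3M)^D)$, and there are at least $NM^DK=\Omega(n\cdot n^{1-\varepsilon}\cdot n^{1/3})$ moves. ∎

### 3.3 Strong Equilibria

From here on, agents may be weighted. We define a potential in a form that we can reuse in Section 4. Let $T$ be either $\{\frac13,\frac23\}$ or $[\frac13,\frac23]$, and let
$$\pi(t)=3(1-t)^2-\tfrac13,\qquad H(r,b)=\min_{t\in T}\big(\pi(t)\,r+\pi(1-t)\,b\big),\qquad \Psi(\mathbf s)=\sum_{q\in Q}H(r_q,b_q).$$
The function $\pi$ is a rescaled quadratic score (Brier 1950). It is nonnegative on $T$, with $\pi(\frac13)=1$ and $\pi(\frac23)=0$. Thus, $H$ is nondecreasing and positively homogeneous, and $0\le H(r,b)\le\min\{r,b\}$. For $r+b>0$, the minimized expression is a quadratic in $t$ with vertex $r/(r+b)$. So the minimizers are the points of $T$ nearest to the red fraction.

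**Lemma 4.** *Let a coalition $C$ change $\mathbf s$ to $\mathbf s'$. Suppose that, for each $a\in C$, there is a unique point $t_a\in T$ nearest to $\rho(a,\mathbf s)$, and let $\rho'_a=\rho(a,\mathbf s')$. Then*
$$\Psi(\mathbf s')-\Psi(\mathbf s)\le\sum_{a\in C}w(a)\left(\min\Big\{1,\frac{1-\rho'_a}{\rho'_a}\Big\}-\pi(t_a)\right).$$

*Proof.* Fix a resource. Let $(r,b)$ and $(r',b')$ be its weights before and after the move, and let $(\bar r,\bar b)$ be the weights of the agents who stay on it.

Let $t$ attain the minimum in $H(r,b)$. Red agents who leave have $t_a=t$, and blue ones have $t_a=1-t$. Using the same $t$ for $(\bar r,\bar b)$ gives
$$H(\bar r,\bar b)\le H(r,b)-\sum_{a\text{ leaves}}w(a)\,\pi(t_a).$$
Let $\lambda=\max\{(r'-\bar r)/r',\ (b'-\bar b)/b'\}$, where $0/0=0$. Then $(\bar r,\bar b)\ge(1-\lambda)(r',b')$ in both coordinates, and so
$$H(r',b')-H(\bar r,\bar b)\le\lambda H(r',b')\le\Big(\frac{r'-\bar r}{r'}+\frac{b'-\bar b}{b'}\Big)\min\{r',b'\}.$$
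The right-hand side equals $\sum_{a\text{ enters}}w(a)\min\{1,(1-\rho'_a)/\rho'_a\}$. Adding both estimates and summing over all resources proves the claim. ∎

To break ties, let $Z(\mathbf s)$ be the vector of all values $\min\{\rho(a,\mathbf s),\frac12\}$ in nonincreasing order.

**Lemma 5.** *If $\rho(a,\mathbf s)<\rho(a,\mathbf s')\le\frac12$ for all members $a$ of a moving coalition, then $Z$ increases lexicographically.*

*Proof.* Let $y$ be the largest new value of a member. All members had values below $y$.

Suppose that the value of a non-member drops, and say that she is red. Her new fraction is below $\frac12$. No blue member entered her resource, since that member would now have a fraction above $\frac12$. So a red member left it, and the two had the same old value, which is below $y$.

Hence, no agent with old value at least $y$ loses, and some agent rises from below $y$ to $y$. ∎

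**Theorem 7.** *For $\tau\le\frac12$, every sequence of improving coalition moves in a weighted instance is finite. In particular, an SE exists.*

*Proof.* Take $T=\{\frac13,\frac23\}$. Each member has an old fraction below $\frac12$, so $\pi(t_a)=1$. Her summand in Lemma 4 is thus nonpositive, and it is negative unless $\rho'_a\le\frac12$. So either $\Psi$ decreases, or it stays the same and $Z$ increases by Lemma 5. No profile can repeat. ∎

An SE can also be built directly. The first phase of Algorithm 1 gives each resource to a color that can no longer be outnumbered there. The remaining agents only benefit from sharing a resource with each other, as in the games of Rozenfeld and Tennenholtz (2006). The second phase is the usual greedy rule for such games.

> **Algorithm 1:** computeStrongEquilibrium($G$)
>
> 1. For each $q\in Q$, in any order: choose a color of maximum total weight among the unassigned agents in $Y(q)$. Assign all unassigned agents of this color in $Y(q)$ to $q$, and let $W_q$ be their weight.
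> 2. While an agent is unassigned: let $\ell_q$ be the weight of the unassigned agents in $Y(q)$. Among the resources with $\ell_q>0$, choose one that maximizes $\ell_q/W_q$. Assign all unassigned agents in $Y(q)$ to it.

**Theorem 8.** *For $\tau\le\frac12$, Algorithm 1 computes an SE of a weighted instance with $O((m+k)\log k)$ arithmetic operations and comparisons.*

*Proof.* Call the agents assigned in the second phase *late*. All late agents in $Y(q)$ have the color that was not chosen for $q$, and their total weight is at most $W_q$. So the quotients $\ell_q/W_q$ are defined whenever they are used. Also, every agent of the first phase ends with a fraction of at least $\frac12$. An improving coalition therefore contains only late agents.

Let $a$ be a member who was assigned in the earliest round, say to $q$, and take the values $\ell_p$ at the start of that round. Her target $q'$ was not chosen in an earlier round of the second phase, since she would then have been assigned to it. So all late agents on $q'$ after the move, members or not, were unassigned at the start of her round. Her new fraction is thus at most $\ell_{q'}/(\ell_{q'}+W_{q'})\le\ell_q/(\ell_q+W_q)$. The right-hand side is her old fraction, a contradiction.

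The first phase takes $O(m+k)$ operations. In the second phase, we keep the quotients in a binary heap. Each edge causes at most one update, and each resource is extracted at most once. ∎

## 4 Equilibrium Approximation

By Theorem 1, only approximate strong equilibria can be guaranteed for $\tau>\frac12$. Our first factor tends to 1 as $\tau$ approaches $\frac12$.

**Theorem 9.** *For $\tau>\frac12$ and weighted agents, every sequence of $2\tau$-improving coalition moves is finite, and Algorithm 1 computes a $2\tau$-approximate SE.*

*Proof.* Utilities are at most $\tau$. So each member of a $2\tau$-improving coalition starts with a fraction below $\frac12$ and increases it. The move is therefore improving for the threshold $\frac12$, and Theorems 7 and 8 apply. ∎

For $\tau>\frac34$, the second choice of $T$ gives a better factor.

**Theorem 10.** *For every $\tau$ and weighted agents, every sequence of $\frac32$-improving coalition moves is finite. In particular, a $\frac32$-approximate SE exists.*

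*Proof.* Take $T=[\frac13,\frac23]$. Let $a$ be a member with old fraction $\rho$ and new fraction $\rho'$. Her old utility is below $\tau$ and thus equals $\rho$. So $\rho'>\frac32\rho$ and $\rho<\frac23$.

**Case 1 ($\rho\le\frac13$):** We have $\pi(t_a)=1$. Her summand in Lemma 4 is nonpositive, and it is negative unless $\rho'\le\frac12$.

**Case 2 ($\frac13<\rho<\frac23$):** We have $t_a=\rho$. Since $\rho(4-3\rho)-1=(3\rho-1)(1-\rho)>0$,
$$\frac{1-\rho'}{\rho'}<\frac{2-3\rho}{3\rho}<\frac{(2-3\rho)(4-3\rho)}3=\pi(\rho).$$
So her summand is negative.

Again, either $\Psi$ decreases, or it stays the same and $Z$ increases by Lemma 5. ∎

## 5 Conclusion and Outlook

With two colors, $\tau=\frac12$ is the exact threshold for three guarantees: the existence of strong equilibria, the existence of impact-aware equilibria for weighted agents, and quadratic convergence of unweighted impact-aware dynamics. Unweighted impact-blind agents converge within $O(n^{3/2}\log n)$ moves for every threshold.

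Several questions remain open. For $\tau>\frac12$, the exponent of impact-aware dynamics lies between $7/3$ and $3$. For $\tau\le\frac12$, we do not know whether the quadratic bound is tight. We also do not know the best approximation factor for strong equilibria, or whether the factor $\frac32$ can be achieved in polynomial time for all $\tau$. Finally, our upper bounds use that there are only two colors, and it would be interesting to see which of them hold for more.

## References

Alimi, M., M. de la Haye, P. Lenzner, Š. Schierreich, A. Skopalik, and M. Wunderlich (2026). An entropy potential for type-composition games. arXiv:2606.14428.

Aumann, R. J. (1959). Acceptable points in general cooperative $n$-person games. *Contributions to the Theory of Games IV*.

Bredereck, R., E. Elkind, and A. Igarashi (2019). Hedonic diversity games. *AAMAS*.

Brier, G. W. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78.

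Chauhan, A., P. Lenzner, and L. Molitor (2018). Schelling segregation with strategic agents. *SAGT*.

Gadea Harder, J., S. Krogmann, P. Lenzner, and A. Skopalik (2023). Strategic resource selection with homophilic agents. *IJCAI*, 2701–2709. arXiv:2305.00843.

Greene, C., and D. J. Kleitman (1986). Longest chains in the lattice of integer partitions ordered by majorization. *European Journal of Combinatorics* 7.

Harks, T., M. Klimm, and R. H. Möhring (2013). Strong equilibria in games with the lexicographical improvement property. *International Journal of Game Theory* 42.

Ieong, S., R. McGrew, E. Nudelman, Y. Shoham, and Q. Sun (2005). Fast and compact: A simple class of congestion games. *AAAI*.

Renes, J. M. (2016). Relative submajorization and its use in quantum resource theories. *Journal of Mathematical Physics* 57. arXiv:1510.03695.

Rosenthal, R. W. (1973). A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2.

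Rozenfeld, O., and M. Tennenholtz (2006). Strong and correlated strong equilibria in monotone congestion games. *WINE*.

Schelling, T. C. (1971). Dynamic models of segregation. *Journal of Mathematical Sociology* 1.

Zeiler, H. (2025). Stability in single-peaked strategic resource selection games. arXiv:2505.06390.
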